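\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newcommand{\tp}{^{\mathrm{T}}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\Lt}{{\mathcal{L}_2}}

\title{\LARGE\bf A Short Proof of an $H_\infty$ Cooperative Fault Recovery Theorem for Linear Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives a short proof of the fault recovery theorem of Gallehdari, Meskin and Khorasani for linear agents that follow a leader with bounded input over a directed network. The theorem says that if the actuator faults are known and the design equations and matrix inequalities hold, then \textbf{a)} the consensus errors are bounded, \textbf{b)} an undisturbed faulty agent that agrees with its auxiliary system at the fault time reproduces its healthy output exactly, and \textbf{c)} the gain from its disturbance to its tracking error is at most the $H_\infty$ bound that the design minimizes. The original proof rests on a nonsmooth Lyapunov analysis of the healthy team. We remove that analysis by treating the signum terms as bounded inputs to a stable linear cascade. Stability of the faulty agent and its gain bound then follow from one multiplication of the design inequality. The hypothesis on the signum gains turns out to be unnecessary for recovery.
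\end{abstract}

\section{Introduction}
A vehicle that loses an actuator during a cooperative mission should be able to recover from local information, without forcing the rest of the team to change its controllers. When actuator directions are lost, it may be impossible to restore the whole state. One then asks that a chosen output be restored and that the other errors stay bounded.

For a single plant, this task is posed as disturbance decoupling in \cite{Lunze}, using the geometric theory of \cite{Wonham,Basile}. For teams, consensus under actuator faults is studied in \cite{Zhou,ECC}, and a signum feedback that rejects an unknown bounded leader input is given in \cite{Li}. Gallehdari, Meskin and Khorasani \cite{GMK} combine decoupling with signum feedback by attaching a virtual auxiliary system to each agent. They prove a consensus theorem for the healthy team \cite[Theorem 2]{GMK} and build on it their main result, the recovery theorem \cite[Theorem 3]{GMK}.

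More recently, decoupling constraints have been brought into optimization-based synthesis in \cite{Sarsilmaz,Ma}. In \cite{Nema}, a two-layer adaptive scheme for containment under actuator attacks is studied, again by nonsmooth Lyapunov analysis. These works concern other designs. The proof in \cite{GMK} is the only proof of the recovery theorem that we know, and our comparisons refer to its arXiv text.

The model, the controllers and the design conditions below are those of \cite{GMK}. The proof differs in two ways. (i) In \cite{GMK}, boundedness of the auxiliary control is deduced from asymptotic consensus, which takes set-valued derivatives, a case analysis of signs and a condition on the signum gains. We use only that a sign has modulus at most one. (ii) In \cite{GMK}, the linear matrix inequality (LMI) is connected to the gain bound through a Lyapunov function, Young's inequality, a nonlinear matrix inequality, an inversion and a Schur complement. We multiply the LMI on both sides by one matrix. The tools are classical: the first is the usual bounded-input argument for a cascade, and the second is the computation behind the easy half of the bounded real lemma \cite{Boyd,Rantzer}, which we carry out in full.

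The contributions are the following.
\begin{enumerate}
\item[1)] The recovery theorem (Theorem \ref{thm:main}) is proved from textbook facts on stable linear systems. The whole argument consists of Lemma \ref{lem:bounded} and three short paragraphs. It does not use the consensus theorem.
\item[2)] The theorem is shown to hold without the condition on the signum gains, and with any bounded signal in place of the signum.
\item[3)] The meaning of the $H_\infty$ claim is made precise. As in the proof in \cite{GMK}, it concerns the response to the disturbance alone, and the quantity minimized is the bound certified by the LMI. An example shows that neither qualification can be dropped.
\end{enumerate}
For completeness we also prove the consensus theorem (Theorem \ref{thm:healthy}), by condensing the argument of \cite{GMK}.

Section \ref{sec:back} sets up the problem, Section \ref{sec:main} contains the proofs, Section \ref{sec:ex} gives the example, and Section \ref{sec:con} concludes.

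\section{Background and Problem Definition}\label{sec:back}
\subsection{Graph Theory}
The leader is agent $0$ and the followers are agents $1,\dots,N$. Put $g_{ij}=1$ if follower $i$ receives information from agent $j\ne i$, and $g_{ij}=0$ otherwise. Let $\mathcal N_i=\{j\ge1:g_{ij}=1\}$ and $d_i=\sum_{j=0}^Ng_{ij}$. The follower block of the Laplacian is $L_{22}=\diag\{d_i\}-[g_{ij}]_{i,j=1}^N$. The vector $g=\col\{g_{i0}\}$ equals $L_{22}1_N$, and $d_0^*=\sum_ig_{i0}$ counts the followers pinned to the leader.

\subsection{The Leader-Follower Network}
The leader and the healthy followers obey
\begin{equation}\label{eq:agent}
\dot x_i=Ax_i+Bu_i+B_\omega\omega_i,\qquad y_i=Cx_i,\qquad t\ge t_0,
\end{equation}
with $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$ and disturbances $\omega_i\in\Lt$. The consensus error of follower $i$ is $e_i=\sum_{j=0}^Ng_{ij}(x_i-x_j)$.

\subsection{The Actuator Faults}
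At a time $t_f$, which may depend on $i$, some actuators of follower $i$ may suffer an outage, become stuck, or lose effectiveness. From then on
\begin{equation}\label{eq:faulty}
\dot x_i=Ax_i+B_i^ru_i^r+B_i^s\underline u_i^s+B_\omega\omega_i,\qquad y_i=Cx_i.
\end{equation}
Here $B_i^s$ collects the stuck columns of $B$, and the constant $\underline u_i^s$ collects their frozen inputs. The matrix $B_i^r$ collects the columns that still respond, each scaled by its effectiveness. We write $x_i$ for the actual state, whether or not the agent is faulty.

\begin{assumption}\label{as:net}
(a) The graph has a spanning tree rooted at the leader, so that $d_0^*\ge1$. (b) The leader input is measurable and satisfies $|u_0(t)|_\infty\le u_{0M}$.
\end{assumption}
\begin{assumption}\label{as:fdi}
A faulty agent knows $B_i^r$ and $B_i^s\underline u_i^s$, and applies its reconfigured law from $t_f$ on.
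\end{assumption}
This is the setting of \cite[Theorem 3]{GMK}, whose gains are computed from the true fault data. Estimation errors and delays are discussed separately there and are not revisited here.

\subsection{Notations and Preliminaries}
We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the Euclidean, sum and maximum norms of a vector, $\|\cdot\|$ for the spectral norm, and $M^*$ for the conjugate transpose. A signal without an agent index is stacked over the followers, as in $e=\col\{e_i\}$.

\begin{fact}\label{fact}
(a) If $P>0$ and $PF+F\tp P<0$, then $F$ is Hurwitz. (b) If $F$ is Hurwitz, $v$ is bounded and $w\in\Lt$, then every solution of $\dot x=Fx+v+Gw$ is bounded. (c) If moreover $v=0$ and $x$ starts at zero, then $\|x\|_\Lt\le\sup_{\operatorname{Re}s=0}\|(sI-F)^{-1}G\|\,\|w\|_\Lt$.
\end{fact}
Part (a) is Lyapunov's criterion. Part (b) holds because $e^{Ft}$ decays exponentially, and (c) follows from Parseval's identity.

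\subsection{Problem Definition}
Each follower runs an auxiliary system
\begin{equation}\label{eq:aux}
\dot x_i^a=Ax_i^a+Bu_i^a,\qquad e_i^a=\sum_{j\in\mathcal N_i}(x_i^a-x_j^a)+g_{i0}(x_i^a-x_0),
\end{equation}
and has the tracking error $\xi_i=x_i-x_i^a$. Thus
\begin{equation}\label{eq:split}
e^a=(L_{22}\otimes I)(x^a-1_N\otimes x_0),\qquad e=e^a+(L_{22}\otimes I)\xi .
\end{equation}
The auxiliary systems will be driven only by each other and by the leader, so the faults and disturbances of the followers do not affect them.

Fix their trajectory and consider a faulty agent $i$. Let $y_i^h$ be the output it would have had without the fault. Let $\xi_i^\omega$ be its response to the disturbance, that is, $\xi_i$ minus the tracking error obtained by setting $\omega_i=0$ on $[t_f,\infty)$. The performance indices are
\begin{align*}
J&=\sum_{i=1}^N\int_{t_0}^\infty\big(|x_i-x_0|^2-\gamma^2(|\omega_i|^2+|\omega_0|^2)\big)\,dt,\\
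J_i^f&=\int_{t_f}^\infty\big(|\xi_i^\omega|^2-\gamma_f^2|\omega_i|^2\big)\,dt.
\end{align*}

\begin{definition}\label{def}
(a) The healthy team achieves $H_\infty$ consensus if $x_i-x_0\to0$ for all $i$ when there are no disturbances, and $J\le0$ for all disturbances when $e^a(t_0)=0$ and $\xi(t_0)=0$.

(b) A law $u_i^r$ achieves $H_\infty$ reconfiguration with stability, with bound $\gamma_f$, if $J_i^f\le0$ for all $\omega_i\in\Lt$ and if, when there are no disturbances, the consensus errors are bounded and $\xi_i(t_f)=0$ implies $y_i=y_i^h$ on $[t_f,\infty)$.
\end{definition}

Part (b) spells out two conventions from the proof of \cite[Theorem 3]{GMK}. Part A of that proof assumes $\xi_i(t_f)=0$, under the name Assumption 2-(c). The index $J_i^f$ is printed there with the whole tracking error, but Part B evaluates it from zero initial state with the disturbance as the only input, which gives $\xi_i^\omega$. Section \ref{sec:ex} shows that the theorem fails without either convention.

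\section{$H_\infty$ Performance of the Cooperative Reconfiguration Strategy}\label{sec:main}
Let $K=-B\tp P$. The auxiliary systems and the healthy followers use the laws
\begin{equation}\label{eq:law}
u_i^a=c_{2i}Ke_i^a+c_{i0}\sigma_i,\qquad u_i=\tfrac{c_3}{2}K\xi_i+u_i^a,
\end{equation}
where $c_{i0}>0$ and $\sigma_i=\operatorname{sgn}(Ke_i^a)$ componentwise. We allow $\operatorname{sgn}(0)$ to be any value in $[-1,1]$. A solution is a locally absolutely continuous trajectory on $[t_0,\infty)$ that satisfies the equations almost everywhere with measurable $\sigma_i$. This includes the Filippov solutions \cite{Filippov} used in \cite{GMK}, and all statements below hold for every solution.

Given $\gamma>0$, the gains $C_2=\diag\{c_{2i}\}>0$, $c_3>0$ and $P>0$ are required to satisfy
\begin{gather}
L_{22}C_2+C_2L_{22}\tp>c_3I,\label{eq:G1}\\
R+\rho^{-1}PB_\omega B_\omega\tp P+d_0^*I<0,\label{eq:G2}
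\end{gather}
where
\[
R=A\tp P+PA-c_3PBB\tp P,\qquad \rho=\tfrac{\gamma^2}{2}\min\{1,N\lambda\},\qquad \lambda=\lambda_{\min}(L_{22}\tp L_{22}).
\]
By \eqref{eq:G1}, $L_{22}$ is nonsingular, so $\lambda>0$. Substituting \eqref{eq:law} into \eqref{eq:agent} and \eqref{eq:aux} gives, for the auxiliary network and for each healthy follower $j$,
\begin{align}
\dot e^a&=\mathcal Ae^a+(I\otimes B)r-g\otimes B_\omega\omega_0, & \mathcal A&=I\otimes A+L_{22}C_2\otimes BK,\label{eq:ea}\\
\dot\xi_j&=A_h\xi_j+B_\omega\omega_j, & A_h&=A+\tfrac{c_3}{2}BK,\label{eq:xih}
\end{align}
where $r_i=d_ic_{i0}\sigma_i-\sum_{j\in\mathcal N_i}c_{j0}\sigma_j-g_{i0}u_0$. The next lemma is all that recovery needs from the network.

\begin{lemma}\label{lem:bounded}
Under Assumption \ref{as:net}, \eqref{eq:G1} and \eqref{eq:G2}, the matrices $\mathcal A$ and $A_h$ are Hurwitz. The signals $e^a$ and $u^a$, and the errors $\xi_j$ of the healthy followers, are bounded.
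\end{lemma}
\begin{proof}
Put $\mathcal P=I\otimes P$. By \eqref{eq:G1},
\begin{equation}\label{eq:lyap}
\begin{aligned}
\mathcal P\mathcal A+\mathcal A\tp\mathcal P&=I\otimes R-(L_{22}C_2+C_2L_{22}\tp-c_3I)\otimes PBB\tp P\le I\otimes R,\\
PA_h+A_h\tp P&=R.
\end{aligned}
\end{equation}
Since $R<0$ by \eqref{eq:G2}, both matrices are Hurwitz. The input $r$ is bounded because $\sigma$ and $u_0$ are. Fact \ref{fact}(b) now bounds $e^a$ and $\xi_j$, and \eqref{eq:law} bounds $u^a$.
\end{proof}

If the signum gains dominate the leader input, the healthy team also converges. The proof of Theorem \ref{thm:main} does not use this result.

\begin{theorem}[{\cite[Theorem 2]{GMK}}]\label{thm:healthy}
Suppose that Assumption \ref{as:net}, \eqref{eq:G1} and \eqref{eq:G2} hold, and that
\begin{equation}\label{eq:G3}
d_ic_{i0}-\sum_{j\in\mathcal N_i}c_{j0}>u_{0M},\qquad i=1,\dots,N.
\end{equation}
Then the healthy team achieves $H_\infty$ consensus under \eqref{eq:law}.
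\end{theorem}
\begin{proof}
We have $(Ke_i^a)\tp\sigma_i=|Ke_i^a|_1$ and $|\sigma_j|_\infty\le1$. Hence
\[
(e_i^a)\tp PBr_i=-(Ke_i^a)\tp r_i\le-|Ke_i^a|_1\Big(d_ic_{i0}-\sum_{j\in\mathcal N_i}c_{j0}-u_{0M}\Big)\le0 .
\]
For all vectors $v$ and $w$, \eqref{eq:G2} and $2v\tp PB_\omega w\le\rho^{-1}|B_\omega\tp Pv|^2+\rho|w|^2$ give
\[
v\tp Rv+2v\tp PB_\omega w\le\rho|w|^2-d_0^*|v|^2 .
\]
Apply this to $(v,w)=(e_i^a,-g_{i0}\omega_0)$ and to $(v,w)=(\xi_i,\omega_i)$. By \eqref{eq:ea}--\eqref{eq:lyap} and $d_0^*\ge1$, almost everywhere
\begin{equation}\label{eq:diss}
\frac{d}{dt}\big((e^a)\tp\mathcal Pe^a\big)\le d_0^*\big(\rho|\omega_0|^2-|e^a|^2\big),\qquad
\frac{d}{dt}\big(\xi_i\tp P\xi_i\big)\le\rho|\omega_i|^2-|\xi_i|^2 .
\end{equation}
Also, \eqref{eq:split} gives $\sum_i|x_i-x_0|^2\le2|\xi|^2+2\lambda^{-1}|e^a|^2$. Without disturbances, this decays exponentially by \eqref{eq:diss}. With zero initial errors, integrating \eqref{eq:diss} yields
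\[
\sum_{i=1}^N\|x_i-x_0\|_\Lt^2\le2\rho\sum_{i=1}^N\|\omega_i\|_\Lt^2+2\rho\lambda^{-1}\|\omega_0\|_\Lt^2 .
\]
Since $2\rho\le\gamma^2$ and $2\rho\lambda^{-1}\le N\gamma^2$, we get $J\le0$.
\end{proof}

\subsection{$H_\infty$ Performance Control Reconfiguration}
A faulty agent $i$ switches to
\begin{equation}\label{eq:rec}
u_i^r=K_{1i}^r\xi_i+K_{2i}^ru_i^a+\underline u_i^C .
\end{equation}
Let $\mathcal V^*$ be the largest subspace $\mathcal V\subset\operatorname{Ker}C$ with $A\mathcal V\subset\mathcal V+\operatorname{Im}B_i^r$. Choose a nonsingular $T=[T_1\ \ T_2]$ with $\operatorname{Im}T_1=\mathcal V^*$. The proof uses only that $CT_1=0$. With blocks matching those of $T$, write
\[
\bar A=T^{-1}AT=\begin{bmatrix}\bar A_{11}&\bar A_{12}\\ \bar A_{21}&\bar A_{22}\end{bmatrix},\quad
\bar B_i^r=T^{-1}B_i^r=\begin{bmatrix}\bar B_{i1}^r\\ \bar B_{i2}^r\end{bmatrix},\quad
T^{-1}B=\begin{bmatrix}\bar B_1\\ \bar B_2\end{bmatrix},
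\]
and $\bar B_\omega=T^{-1}B_\omega$. The design variables are $\underline u_i^C$, $K_{2i}^r$, $\alpha>0$, $X=\diag\{X_1,X_2\}>0$ and $Y=[Y_1\ \ Y_2]$. The design conditions are
\begin{gather}
B_i^s\underline u_i^s+B_i^r\underline u_i^C=0,\label{eq:stuck}\\
\bar A_{21}X_1+\bar B_{i2}^rY_1=0,\qquad \bar B_{i2}^rK_{2i}^r=\bar B_2,\label{eq:match}\\
\begin{bmatrix}\Theta&X\\X&-I\end{bmatrix}<0,\qquad
\Theta=(\bar AX+\bar B_i^rY)+(\bar AX+\bar B_i^rY)\tp+\alpha\bar B_\omega\bar B_\omega\tp .\label{eq:lmi}
\end{gather}
Under \eqref{eq:match}, $\Theta$ is the matrix written blockwise in \cite[Theorem 3]{GMK}.\footnote{The term $\bar B_2Y_2$ in the block $\Theta_3$ there is a misprint for $\bar B_{i2}^rY_2$, as the transposed term in the same block shows.}

\begin{theorem}[{\cite[Theorem 3]{GMK}}]\label{thm:main}
Suppose that Assumptions \ref{as:net} and \ref{as:fdi} hold and that the laws \eqref{eq:law} satisfy \eqref{eq:G1} and \eqref{eq:G2}. Let any set of followers become faulty. Let each of them apply \eqref{eq:rec}, using a solution of its own conditions \eqref{eq:stuck}--\eqref{eq:lmi} and the gain $K_{1i}^r=[Y_1X_1^{-1}\ \ Y_2X_2^{-1}]\,T^{-1}$. Then:
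\begin{enumerate}
\item[a)] All consensus errors are bounded, with or without disturbances.
\item[b)] If agent $i$ is faulty and $\omega_i=0$, then $y_i-y_i^h$ decays exponentially. It vanishes on $[t_f,\infty)$ if $\xi_i(t_f)=0$.
\item[c)] If agent $i$ is faulty, then $J_i^f\le0$ for all $\omega_i\in\Lt$, with
\[
\gamma_f^2=\alpha^{-1}\lambda_{\min}^{-1}\{(TT\tp)^{-1}\}=\|T\|^2/\alpha .
\]
\end{enumerate}
In particular, \eqref{eq:rec} achieves $H_\infty$ reconfiguration with stability, and for the chosen $T$, maximizing $\alpha$ subject to \eqref{eq:match} and \eqref{eq:lmi} minimizes this bound.
\end{theorem}
\begin{proof}
Let agent $i$ be faulty. By \eqref{eq:faulty}, \eqref{eq:aux}, \eqref{eq:rec} and \eqref{eq:stuck}, the error $\bar\xi=T^{-1}\xi_i$ satisfies, for $t\ge t_f$,
\begin{equation}\label{eq:cl}
\dot{\bar\xi}=F\bar\xi+Eu_i^a+\bar B_\omega\omega_i,\qquad F=\bar A+\bar B_i^rYX^{-1},\qquad E=T^{-1}(B_i^rK_{2i}^r-B).
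\end{equation}

\emph{Stability and gain.} Note that $\Theta=FX+XF\tp+\alpha\bar B_\omega\bar B_\omega\tp$. Let $\operatorname{Re}s\ge0$ and $M=sI-F$. By \eqref{eq:lmi},
\[
0>\begin{bmatrix}I&M\end{bmatrix}\begin{bmatrix}\Theta&X\\X&-I\end{bmatrix}\begin{bmatrix}I\\M^*\end{bmatrix}
=\alpha\bar B_\omega\bar B_\omega\tp+2(\operatorname{Re}s)X-MM^* .
\]
Thus $MM^*>\alpha\bar B_\omega\bar B_\omega\tp\ge0$. So $M$ is invertible for all such $s$, which means that $F$ is Hurwitz, and $\|M^{-1}\bar B_\omega\|^2<1/\alpha$. The transfer matrix from $\omega_i$ to $\xi_i^\omega$ is $TM^{-1}\bar B_\omega$, so Fact \ref{fact}(c) gives c).

\emph{Boundedness.} By Lemma \ref{lem:bounded}, $u_i^a$ is bounded, so Fact \ref{fact}(b) applied to \eqref{eq:cl} bounds $\xi_i$ for every faulty $i$. The same lemma bounds $e^a$ and the other $\xi_j$. Now \eqref{eq:split} gives a).

\emph{Output matching.} The equations \eqref{eq:match} say that the block $F_{21}$ of $F$ and the lower block of $E$ vanish. For $\omega_i=0$, the lower block $\zeta$ of $\bar\xi$ therefore obeys $\dot\zeta=F_{22}\zeta$, and $F_{22}$ is Hurwitz because $F$ is. Since $CT_1=0$, we have $y_i-Cx_i^a=CT_2\zeta$. By \eqref{eq:xih}, $y_i^h-Cx_i^a=Ce^{A_h(t-t_f)}\xi_i(t_f)$. Both differences decay exponentially, and both vanish if $\xi_i(t_f)=0$. This gives b).
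\end{proof}

The results for a single fault type, \cite[Corollaries 1--3]{GMK}, are special choices of $B_i^r$ and $B_i^s$. Since Lemma \ref{lem:bounded} uses nothing about $\sigma$ except its boundedness, we also obtain the following.

\begin{corollary}[Arbitrary bounded switching terms]
Theorem \ref{thm:main} remains true if the $\sigma_i$ in \eqref{eq:law} are arbitrary bounded measurable signals. In particular, the signum may be replaced by a saturation or omitted, and the value of $u_{0M}$ need not be known.
\end{corollary}

\subsection{Analysis of the $H_\infty$ Statement}
Two stronger readings of the $H_\infty$ claim deserve comment.

\underline{\textbf{Case I}}: Suppose that $\xi_i(t_f)=0$ and that $J_i^f$ is formed with the whole error $\xi_i$ in place of $\xi_i^\omega$. Under the hypotheses of Theorem \ref{thm:main}, this index is nonpositive for all $\omega_i\in\Lt$ if and only if $Eu_i^a=0$ almost everywhere on $[t_f,\infty)$. Indeed, if $Eu_i^a=0$, then $\xi_i=\xi_i^\omega$ and c) applies. Conversely, the choice $\omega_i=0$ forces $\xi_i\equiv0$, and then \eqref{eq:cl} gives $Eu_i^a=0$. So Theorem \ref{thm:main} yields this reading whenever it is true.

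\underline{\textbf{Case II}}: One might read the optimized $\gamma_f$ as the least achievable gain. It is only an upper bound, and it depends on $T$. Moreover, \eqref{eq:lmi} is strict, so a feasible $\alpha$ can always be increased slightly, and the maximum in \cite{GMK} must be read as a supremum. Theorem \ref{thm:main} covers every feasible point, hence every point of a maximizing sequence.

\section{An Illustrative Example}\label{sec:ex}
Take one pinned follower, $t_0=t_f=0$, and
\[
A=-I_2,\qquad B=I_2,\qquad B_\omega=\begin{bmatrix}1\\0\end{bmatrix},\qquad C=\begin{bmatrix}0&1\end{bmatrix},\qquad u_0\equiv\begin{bmatrix}1\\0\end{bmatrix}.
\]
Conditions \eqref{eq:G1}, \eqref{eq:G2} and \eqref{eq:G3} hold with $P=I$, $C_2=c_3=u_{0M}=1$ and $c_{10}=\gamma^2=2$. Let the first actuator suffer an outage, so that $B_1^r=[0\ \ 1]\tp$ and $\mathcal V^*=\operatorname{Ker}C$. Take $T=\diag\{1,\tau\}$ with $\tau\ge1$. Conditions \eqref{eq:stuck}--\eqref{eq:lmi} hold with $\underline u_1^C=0$, $K_{21}^r=[0\ \ 1]$, $X=I$, $Y=0$ and any $\alpha\in(0,1)$.

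\underline{\textbf{Scenario 1}: The whole tracking error.} Let all initial states and disturbances be zero. The first inequality in \eqref{eq:diss} is unaffected by the fault and gives $x_1^a=x_0=[1-e^{-t}\ \ 0]\tp$. The first coordinate of $x_1$ stays zero under every control law, so the first coordinate of $\xi_1$ tends to $-1$. The index of Case I is therefore $+\infty$ for every reconfigured law. The consensus error does not tend to zero either.

\underline{\textbf{Scenario 2}: A fault during the transient.} Change the initial state of the follower to $x_1(0)=[0\ \ 1]\tp$. Since $F=-I$ and $A_h=-\frac32I$, we get $y_1-y_1^h=e^{-t}-e^{-3t/2}$. So the condition $\xi_i(t_f)=0$ cannot be dropped from the exact matching claim.

\underline{\textbf{Scenario 3}: The certified bound.} Every feasible point satisfies $\Theta+X^2<0$, whose first diagonal entry reads $\alpha<2X_1-X_1^2\le1$. The infimum of $\gamma_f$ is therefore $\tau$. The design above has transfer matrix $(s+1)^{-1}B_\omega$, whose gain is $1$ for every $\tau$.

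\section{Conclusions}\label{sec:con}
Under the design conditions of \cite{GMK}, the error dynamics of the reconfigured team form a stable linear cascade driven by bounded and finite-energy inputs. This observation, one multiplication of the design LMI, and the two zero blocks imposed by \eqref{eq:match} prove the recovery theorem. The signum feedback and its gain condition serve only the consensus theorem for the healthy team, and the proof of recovery can do without them.

\end{document}
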